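# Limits of Flat Argumentative Characterizations of Disjunctive Well-Founded Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heyninck and Arieli represent the stable models of a disjunctive logic program by the stable extensions of a flat assumption-based framework. They propose to extend this to disjunctive well-founded semantics and to epistemic programs. We prove limits on both extensions.

Call a translation *local* if it is monotone in the program, ignores the names of atoms, and creates finitely many assumptions, each from a bounded number of rules. Whatever the Tarskian core logic, no local translation into flat frameworks has a grounded extension that agrees with the generalized closed world assumption on positive programs. This excludes D-WFS, the static semantics and WFDS. Without flatness the obstacle disappears: we give a local, polynomial-size expansion of the Heyninck–Arieli framework whose grounded extension yields D-WFS.

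We also prove a lower bound, exponential in the number of atoms, for flat rule-by-rule translations with fixed assumptions over a finite-valued logic. Finally, no local translation, flat or not, matches world views one-to-one with stable extensions. No result relies on a complexity-theoretic hypothesis.

## 1 Introduction

Two classical theorems connect normal logic programs with assumption-based argumentation (ABA). Stable models correspond to stable extensions, and the well-founded model corresponds to the grounded extension [2, 5]. The frameworks involved are *flat*: no assumption can be derived from other assumptions.

Heyninck and Arieli [11] extend the first theorem to disjunctive programs. They keep the translation and add resolution and reasoning by cases to the core logic. They also observe that their translation does not match three-valued stable models with complete extensions. Other semantics are left for future work, beginning with the disjunctive well-founded semantics D-WFS of Brass and Dix [3, 4]. Since their frameworks admit any Tarskian logic, one may hope that a still stronger logic, perhaps with more assumptions, will extend the second theorem too. We therefore ask:

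*Is there a core logic, and a translation of the same general kind, for which the grounded extension gives a disjunctive well-founded semantics?*

By "the same general kind" we mean a *local* translation. Adding rules to the program only adds to the framework, the names of atoms do not matter, and there are finitely many assumptions, each arising from a bounded number of rules. No bound is placed on the number of strict premises or on the complexity of the logic. Our results are the following.

1. **For flat frameworks the answer is no** (Proposition 1). One sequence of positive, head-cycle-free programs defeats every local flat translation. This applies to every semantics that agrees with the generalized closed world assumption (GCWA) on positive programs.
2. **For non-flat frameworks the answer is yes** (Proposition 2). The framework of [11] has a local, polynomial-size expansion, over the same logic, whose grounded extension gives D-WFS. Its stable extensions still project onto the stable models, though not one-to-one.
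3. **Tailoring a flat translation to the vocabulary has exponential cost** (Proposition 3). Consider a rule-by-rule translation of the programs over $n$ given atoms, with assumptions fixed in advance and a finite-valued core logic. If its grounded extension captures the GCWA, it needs $2^{\Omega(n)}$ assumptions, contraries or atoms. The same holds for the logic of [11], with literals as assumptions and atoms as contraries. The non-flat translation needs $O(n^2)$ of each.
4. **The one-to-one correspondence of [11] has no local extension to epistemic programs** under Gelfond's world views, even with non-flat frameworks (Proposition 4).

**The structure of the paper.** Section 2 fixes the definitions. Sections 3 to 6 prove the four results in turn, and Section 7 discusses related work. The appendix proves the description of D-WFS that we use.

**Relations with previous work.** The negative results of [11] concern three-valued stable models. They rest on an example for one translation and on the fact that such models need not exist. Neither argument excludes a representation of a well-founded semantics, which is defined for every program.

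The stabilization argument in Section 3 adapts an idea of Haigora and Luosto [10] from finite model theory. The construction in Section 4 uses the iterated-GCWA view of D-WFS [3], and Wang's idea [15] of defeating an attacker whose assumptions are jointly refuted.

## 2 Preliminaries

### 2.1 Assumption-Based Argumentation

A *logic* is a language with a reflexive, monotone and transitive consequence relation $\vdash$.

**Definition 1.** An *assumption-based framework* (ABF) consists of a logic, a set $\Gamma$ of strict premises, a set $\Lambda$ of assumptions, and a finite set $-\alpha$ of contraries for each $\alpha\in\Lambda$. A set $\Delta\subseteq\Lambda$ *derives* $\phi$ if $\Gamma,\Delta\vdash\phi$. It *attacks* $\alpha$ if it derives a contrary of $\alpha$.

We write $\Delta^+$ for the set of assumptions that $\Delta$ attacks, and $\mathrm{cl}(\Delta)$ for the set of assumptions that it derives. The set $\Delta$ is *closed* if $\mathrm{cl}(\Delta)=\Delta$. The ABF is *flat* if every set of assumptions is closed.

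**Definition 2** ([2, 6])**.** Let $\mathrm{Def}(\Delta)$ be the set of assumptions $\alpha$ such that every closed set attacking $\alpha$ meets $\Delta^+$. A closed set $\Delta$ is:

- a *stable extension* if $\Delta^+=\Lambda\setminus\Delta$;
- a *complete extension* if $\Delta\cap\Delta^+=\emptyset$ and $\mathrm{Def}(\Delta)=\Delta$;
- a *grounded extension* if it is a minimal complete extension.

All sets of assumptions below are finite. In a flat ABF,
$$\mathrm{Def}(\Delta)=\Lambda\setminus(\Lambda\setminus\Delta^+)^+, \tag{1}$$
and the unique grounded extension is obtained by iterating $\mathrm{Def}$ from $\emptyset$ [2].

### 2.2 Disjunctive Logic Programs

Fix a countably infinite set of atoms. A *program* $\pi$ is a finite set of rules
$$B,\ {\sim}C\ \to\ \textstyle\bigvee H,$$
where $B,C,H$ are finite sets of atoms, $H\neq\emptyset$, and ${\sim}C=\{{\sim}q\mid q\in C\}$. It is *positive* if $C=\emptyset$ in every rule. Its set of atoms is $\mathcal A(\pi)$.

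For a set $Z$ of atoms, $\pi[Z]$ is the positive program of all $B\to\bigvee H$ that come from a rule of $\pi$ with $C\subseteq Z$. Let $V\supseteq\mathcal A(\pi)$ be finite. A set $M\subseteq V$ is a *stable model* of $\pi$ if it is a minimal model of $\pi[V\setminus M]$. We write $\models$ for classical entailment. A positive program is satisfiable, so it never entails $\bigvee\emptyset$.

An atom is *false under the GCWA* [12] in a positive program if it belongs to no minimal model. D-WFS, the static semantics [13] and WFDS [15] all agree with the GCWA on positive programs (see [16, Section 1]).

D-WFS declares certain atoms false and certain disjunctions true. The appendix recalls its definition and derives the following description, a variant of the iterated GCWA of [3].

**Definition 3.** Let $F\subseteq V$ and $q\in V$. A *witness for $q$ over $F$* is a pair $(C,N)$ of subsets of $V$ such that
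$$F\subseteq C,\qquad \pi[F]\not\models\textstyle\bigvee C,\qquad \pi[C]\not\models\bigvee N,\qquad \pi[C]\models\bigvee(N\cup\{q\}).$$
Let $\Phi(F)$ be the set of atoms in $V$ that have no witness over $F$.

A witness over $F$ is also a witness over every subset of $F$, so $\Phi$ is monotone.

**Lemma 1.** *The set $F^*$ of atoms of $V$ that are false in D-WFS is the least fixed point of $\Phi$. A disjunction $\bigvee D$ is true in D-WFS iff $\pi[F^*]\models\bigvee D$. Every minimal model of $\pi[F^*]$ is disjoint from $F^*$.*

We write $T^*$ for the set of atoms that are true in D-WFS. By Lemma 1, $T^*\cap F^*=\emptyset$.

### 2.3 The Core Logic of Heyninck and Arieli

The formulas of the logic $\mathfrak L$ of [11] are rules, negated atoms and nonempty disjunctions of atoms. It has three inference rules:

- [MP] derives the head of a rule from the rule and its body literals.
- [Res] deletes a disjunct $q$ from a longer disjunction, given ${\sim}q$.
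- [RBC] derives a disjunction $\psi$ from $q_1\vee\dots\vee q_m$ and derivations of $\psi$ under each of the hypotheses $q_i$.

The framework $\mathsf{ABF}(\pi)$ of [11] has logic $\mathfrak L$, strict premises $\pi$, and an assumption ${\sim}q$ with contrary $q$ for each $q\in\mathcal A(\pi)$.

**Example 1.** In $\pi=\{\to q\vee r,\ \to p\vee q\vee r\}$ the atom $p$ is false under the GCWA. In $\mathsf{ABF}(\pi)$, the empty set attacks nothing, while $\{{\sim}q,{\sim}r\}$ attacks all three assumptions. The grounded extension is therefore empty.

We need an exact description of the atomic consequences in $\mathfrak L$. For a program $\rho$, obtain $\rho\langle Z\rangle$ from $\rho[Z]$ as follows. A rule $B\to\bigvee H$ with $H\not\subseteq Z$ becomes $B\to\bigvee(H\setminus Z)$. A rule with $H\subseteq Z$ becomes the rules $B\to h$ for $h\in H$.

**Lemma 2.** *Let $X,Z$ be finite sets of atoms and let $a$ be an atom. In $\mathfrak L$, we have $\rho,X,{\sim}Z\vdash a$ iff $a$ belongs to every model of $\rho\langle Z\rangle$ that contains $X$.*

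*Proof.* Let $M$ be a model of $\rho\langle Z\rangle$. Say that $\bigvee H$ *holds* if $M$ meets $H\setminus Z$ or $H\subseteq M\cap Z$. An atom holds iff it belongs to $M$. We show by induction on derivations that every disjunction derived from $\rho$, ${\sim}Z$ and atoms of $M$ holds.

Rules and negated atoms are available only as premises, so the case of [MP] follows from the definition of $\rho\langle Z\rangle$. Deleting a disjunct that lies in $Z$ preserves both alternatives, which settles [Res]. For [RBC], a disjunction that holds has a disjunct in $M$, and the induction hypothesis applies to that branch. This proves the "only if" part.

For the converse, use downward induction on $X$ among the subsets of the finite set of atoms involved. If $X$ is a model of $\rho\langle Z\rangle$, then $a\in X$. Otherwise some rule of $\rho\langle Z\rangle$ has its body in $X$ and its head disjoint from $X$. This head is derivable by [MP] and [Res]. For each of its atoms $h$, the induction hypothesis gives a derivation of $a$ from $X\cup\{h\}$. Now apply [RBC]. ∎

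Every model of $\pi\langle F^*\rangle$ is a model of $\pi[F^*]$. By Lemma 1, every minimal model of $\pi[F^*]$ is a model of $\pi\langle F^*\rangle$. Hence, for $q\in V$,
$$\pi,{\sim}F^*\vdash q\quad\text{iff}\quad q\in T^*. \tag{2}$$

## 3 Non-Representability of the GCWA by Flat ABA

We first define the class of translations and the programs that defeat them. We then prove the impossibility.

### 3.1 The Translations and the Counterexample

**Definition 4.** A *translation* fixes an arbitrary logic and assigns to each program $\pi$ an ABF over that logic, with premises $\Gamma_\pi$, assumptions $\Lambda_\pi$ and contraries $-_\pi$. It is *flat* if all these ABFs are flat. It is *local* if the following conditions hold.

- **(L1) Monotonicity.** If $\sigma\subseteq\pi$, then $\Gamma_\sigma\subseteq\Gamma_\pi$, $\Lambda_\sigma\subseteq\Lambda_\pi$, and $-_\sigma\alpha\subseteq-_\pi\alpha$ for all $\alpha\in\Lambda_\sigma$.
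- **(L2) Independence of names.** The permutations $g$ of the program atoms act on the assumptions, with $\Lambda_{g\pi}=g\Lambda_\pi$. For $\Delta\subseteq\Lambda_\pi$ we have $(g\Delta)^+=g(\Delta^+)$ and $\mathrm{cl}(g\Delta)=g\,\mathrm{cl}(\Delta)$. The left-hand sides refer to $g\pi$ and the right-hand sides to $\pi$.
- **(L3) Bounded origin of assumptions.** Every $\Lambda_\pi$ is finite. There is a constant $d\ge1$ such that each $\alpha\in\Lambda_\pi$ lies in $\Lambda_\sigma$ for some $\sigma\subseteq\pi$ with at most $d$ rules.

**Example 2.** The translation $\pi\mapsto\mathsf{ABF}(\pi)$ is flat and local, with $d=1$. It stays local if $\mathfrak L$ is replaced by any logic that is invariant under renaming atoms. Condition (L3) also permits auxiliary assumptions for every atom, for every rule, and for every tuple of atoms or rules of some fixed length.

**Definition 5.** For $K\ge2$, the positive program $\pi_K$ consists of the rules below. Within a rule, different index letters take different values. The indices range over $\{0,\dots,K\}$ in (P1) and (P2), and over $\{1,\dots,K\}$ in (P3)–(P5).

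$$
\begin{array}{ll}
\text{(P1)} & \to e_{ij}\vee\bar e_{ij}\\
\text{(P2)} & e_{ij},e_{ik}\to b\\
\text{(P3)} & e_{0i}\to u_i,\qquad u_i,e_{ij}\to v_j,\qquad v_i,e_{ij}\to u_j\\
\text{(P4)} & e_{0i}\to w_{ki},\qquad w_{ki},e_{ij}\to w_{kj},\qquad w_{ki},e_{i0}\to b\\
\text{(P5)} & v_i,e_{i0}\to p\vee b
\end{array}
$$

The rules (P1) choose a directed graph, and (P3) tracks the parity of walks from $0$. The atom $b$ signals that a vertex has two outgoing edges, or that a walk returns to $0$ without visiting some vertex $k$.

Every body and every head has at most two atoms. The program is head-cycle-free, because $e_{ij}$ and $\bar e_{ij}$ depend on no atoms, and $p$ and $b$ occur in no body.

### 3.2 Proof of Impossibility

**Lemma 3.** *The atom $p$ belongs to a minimal model of $\pi_K$ iff $K$ is even.*

*Proof.* Let $M$ be a minimal model containing $p$. Then $M\setminus\{p\}$ violates a rule, which must be in (P5). So $b\notin M$, and $v_i,e_{i0}\in M$ for some $i$. Consider the graph with an edge $(j,k)$ for each $e_{jk}\in M$. By (P2), each vertex has at most one outgoing edge.

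Consider the walks that start at $0$ and do not return to it. Delete from $M$ every $u_j$ such that no such walk of odd length ends at $j$. Delete every $v_j$ such that no such walk of even length ends at $j$. The result is a model, so by minimality nothing was deleted. Hence there is a walk $0,i_1,\dots,i_m,0$ with $m$ even and all $i_s\ne0$.

The vertices $i_s$ are distinct, since after a repetition the walk could never reach $0$. If some $k\in\{1,\dots,K\}$ were missing from them, (P4) would give $b\in M$. Thus $K=m$ is even.

Conversely, let $K$ be even. Let $M$ consist of:

- $e_{ij}$ for the edges of the cycle $0,1,\dots,K,0$, and $\bar e_{ij}$ for all other pairs;
- $u_i$ for odd $i$, and $v_i$ for even $i$;
- $w_{ki}$ for $1\le i<k\le K$;
- the atom $p$.

This is a model of $\pi_K$. A model $M'\subseteq M$ contains the atoms of the first item by (P1). It then contains those of the next two items by (P3) and (P4). It contains $p$ by (P5), since $b\notin M$. So $M$ is minimal. ∎

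Let $S_K$ be the group of permutations of $\{1,\dots,K\}$. It acts on the indexed atoms of Definition 5 by permuting their indices, fixing $0$ and all indices above $K$. It fixes all other atoms. Thus $S_K\subseteq S_{K+1}$.

The next lemma allows a few extra rules, which we need in Section 6.

**Lemma 4.** *Fix a local translation and a finite set $\rho$ of rules without indexed atoms. Let $\mathsf F_K$ be the ABF assigned to $\pi_K\cup\rho$. There is a number $K_0$ with the following properties.*

*(a) If the translation is flat, the grounded extensions $G_K$ of the $\mathsf F_K$ satisfy $G_K\subseteq G_{K+1}$ for all $K\ge K_0$.*

*(b) If $\mathsf F_K$ has exactly one stable extension for some $K\ge K_0$, then $\mathsf F_L$ has a stable extension for every $L\ge K_0$.*

*Proof.* Let $\Lambda_K$ be the set of assumptions of $\mathsf F_K$. Put $D=3d$ and consider only $K\ge D$. Call $X\subseteq\Lambda_K$ *symmetric* if it is invariant under $S_K$. Call $X\cap\Lambda_D$ the *trace* of $X$. The program $\pi_K\cup\rho$ is invariant under $S_K$. By (L2), if $X$ is symmetric, then so are $X^+$, $\mathrm{cl}(X)$ and $\Lambda_K\setminus X$.

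A rule of $\pi_K$ has at most three nonzero indices. So any $d$ rules of $\pi_K\cup\rho$ are moved into $\pi_D\cup\rho$ by some element of $S_K$. By (L1)–(L3), every orbit of $S_K$ on $\Lambda_K$ therefore meets $\Lambda_D$. For $Y\subseteq\Lambda_D$ put
$$Y^K=\{g\alpha\mid g\in S_K,\ \alpha\in Y\}.$$
It follows that *a symmetric set with trace $Y$ equals $Y^K$*.

Define two maps on the subsets of $\Lambda_D$, computed in $\mathsf F_K$:
$$a_K(Y)=(Y^K)^+\cap\Lambda_D,\qquad c_K(Y)=\mathrm{cl}(Y^K)\cap\Lambda_D.$$
We have $Y^K\subseteq Y^{K+1}$ and $\pi_K\subseteq\pi_{K+1}$. By (L1) and the monotonicity of the logic, $a_K(Y)$ and $c_K(Y)$ can only grow with $K$. Since $\Lambda_D$ is finite, there are $K_0$ and maps $a,c$ such that $a_K=a$ and $c_K=c$ for all $K\ge K_0$.

(a) Let $K\ge K_0$, and let $X$ be symmetric with trace $Y$. By (1), $\mathrm{Def}(X)$ is symmetric with trace
$$\Lambda_D\setminus a\big(\Lambda_D\setminus a(Y)\big).$$
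This expression does not depend on $K$. Iterating from $\emptyset$ shows that the $G_K$ are symmetric and all have the same trace $Y_0$. Hence $G_K=Y_0^K\subseteq Y_0^{K+1}=G_{K+1}$.

(b) By (L2), $S_K$ permutes the stable extensions of $\mathsf F_K$, so a unique one is symmetric. Its trace $Y$ satisfies $c(Y)=Y$ and $a(Y)=\Lambda_D\setminus Y$. Let $L\ge K_0$. The set $\mathrm{cl}(Y^L)$ is symmetric with trace $Y$, so it equals $Y^L$. Thus $Y^L$ is closed and has trace $Y$. The symmetric sets $(Y^L)^+$ and $\Lambda_L\setminus Y^L$ have the same trace, so they are equal. Hence $Y^L$ is stable. ∎

We can now prove the main negative result.

**Proposition 1.** *Fix a flat local translation over any logic, and let $G_K$ be the grounded extension for $\pi_K$. For every formula $\phi$, each of the statements "$\phi\in G_K$" and "$G_K$ derives $\phi$" has the same truth value for all sufficiently large $K$. However, $p$ is false under the GCWA in $\pi_K$ exactly when $K$ is odd.*

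*Proof.* Apply Lemma 4(a) with $\rho=\emptyset$. From $K_0$ on, neither $G_K$ nor the set of strict premises loses elements. So each of the two statements, once true, stays true. The last claim is Lemma 3. ∎

**Corollary 1.** *Let $\mathcal S$ be a semantics that agrees with the GCWA on positive programs, such as D-WFS, the static semantics or WFDS. There is no flat local translation whose grounded extension always contains ${\sim}q$ exactly for the atoms $q$ of the program that are false under $\mathcal S$.*

By Proposition 1, it does not help to represent the falsity of $p$ by another assumption, or by the derivability or underivability of some fixed formula.

**Note 1.** None of (L1)–(L3) can be dropped. Let $U(\sigma)$ be the set of atoms of $\sigma$ that are not false in its D-WFS. Each of the following flat translations over $\mathfrak L$ satisfies two of the three conditions. Each has the assumptions ${\sim}q$ with contrary $q$, and every further assumption has a new atom as its contrary.

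- *Without (L1).* Take the premises $\to q$ for $q\in U(\pi)$.
- *Without (L2).* Fix a linear order of all rules. For $r<s$ in $\pi\cup\{\pm\infty\}$ take an assumption $\alpha_{r,s}$. Make its contrary a fact if some rule of $\pi$ lies strictly between $r$ and $s$. For each $\sigma=\{r_1<\dots<r_m\}\subseteq\pi$ and $q\in U(\sigma)$, take the premise $\alpha_{-\infty,r_1},\alpha_{r_1,r_2},\dots,\alpha_{r_m,\infty}\to q$.
- *Without (L3).* For each $\sigma\subseteq\pi$ take an assumption $\alpha_\sigma$ and the premises $\alpha_\sigma\to q$ for $q\in U(\sigma)$. Make the contrary of $\alpha_\sigma$ a fact if $\sigma\ne\pi$.

In the last two cases, the premises with head $q$ and no attacked assumption in the body are exactly those with $\sigma=\pi$. So in all three cases the grounded extension contains ${\sim}q$ iff $q\notin U(\pi)$. All three translations write precomputed answers into the premises.

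## 4 Representation of D-WFS by Non-Flat ABA

The remaining hypothesis of Corollary 1 is flatness. Once it is dropped, a polynomial-time translation exists and the logic $\mathfrak L$ suffices.

### 4.1 The Translation

Let $V\supseteq\mathcal A(\pi)$ be finite and nonempty. Unless stated otherwise, $V=\mathcal A(\pi)$.

An attacker of ${\sim}q$ will describe a set $F$ and a witness $(C,N)$ for $q$ over $F$, using assumptions $f_s$, $c_s$ and $n_s$. An invalid description derives the assumption $\mathsf{bad}$, which is always attacked. The attacker must also put into $F$ every atom already known to be false. To enforce this, it has to visit all the atoms along a tour, and assume at each atom $s$ either $f_s$ or an assumption $o_s$ that $f_s$ attacks.

**Definition 6.** The framework $\mathsf{ABF}^*(\pi)$ has logic $\mathfrak L$. All the atoms introduced here are new. The assumptions are listed below, for $q\in V$ and distinct $x,y\in V\cup\{*\}$.

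| Assumptions | Contraries of each |
|---|---|
| ${\sim}q,\ c_q$ | $q,\ a_q$ |
| $f_q,\ n_q$ | $a_q$ |
| $o_q,\ d_q$ | $f_q$ |
| $t_{xy}$ | $\bar t_{xy}$ |
| $\bar t_{xy}$ | $t_{xy}$ |
| $\mathsf{bad}$ | $\mathsf{top}$ |

For $X\subseteq V$ write $f_X=\{f_q\mid q\in X\}$, and similarly for the other letters. Write $X'$ and $X''$ for the images of $X$ in two new copies of $V$.

The strict premises are the rules of $\pi$ and the rules below. Here $k,q,s\in V$ are distinct within a rule, $z\in\{f_q,o_q\}$, and (R2) is taken for each rule $B,{\sim}C\to\bigvee H$ of $\pi$.

$$
\begin{array}{ll}
\text{(R1)} & \to\mathsf{top},\qquad q\to d_q,\qquad f_q\to c_q,\qquad \mathsf{bad}\to a_q\\
\text{(R2)} & B',f_C\to\bigvee H',\qquad B'',c_C\to\bigvee H''\\
\text{(R3)} & t_{*q},z\to r_q,\qquad r_s,t_{sq},z\to r_q,\qquad r_q,t_{q*}\to\mathsf{ready}\\
\text{(R4)} & t_{*q}\to m_{kq},\qquad m_{ks},t_{sq}\to m_{kq},\qquad m_{kq},t_{q*}\to\mathsf{bad}\\
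\text{(R5)} & \mathsf{ready},c_q,q'\to\mathsf{bad},\qquad \mathsf{ready},n_q,q''\to\mathsf{bad},\qquad \mathsf{ready},q''\to a_q
\end{array}
$$

**Note 2.** This framework contains all the premises, assumptions and contraries of $\mathsf{ABF}(\pi)$. It has $O(|V|^2)$ assumptions and $3|\pi|+O(|V|^3)$ premises. It grows with $\pi$, it commutes with renaming, and each assumption mentions at most two atoms of $\pi$. The translation is therefore local, with $d=2$.

**Example 3.** For the program of Example 1, the atom $p$ has no witness over $\emptyset$. As the proof below shows, this makes $\emptyset$ defend $f_p$. The closure of the attacker $\{{\sim}q,{\sim}r\}$ now contains $d_p$, which $f_p$ attacks. This is how ${\sim}p$ enters the grounded extension.

### 4.2 Proof of Correctness

For a set $\Delta$ of assumptions, let $Z_\Delta$, $F_\Delta$, $N_\Delta$ and $O_\Delta$ be the sets of $q$ for which $\Delta$ contains ${\sim}q$, $f_q$, $n_q$ and $o_q$, respectively. Let $C_\Delta=F_\Delta\cup\{q\mid c_q\in\Delta\}$.

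A *tour* of $\Delta$ is a nonempty sequence $q_1,\dots,q_m$ in $V$ with $t_{*q_1},t_{q_1q_2},\dots,t_{q_m*}\in\Delta$. Call $\Delta$ *ready* if it has a tour inside $F_\Delta\cup O_\Delta$. Call $\Delta$ *spoiled* if at least one of the following holds:

- $\mathsf{bad}\in\Delta$;
- some tour of $\Delta$ omits an atom of $V$;
- $\Delta$ is ready, and $\pi[F_\Delta]\models\bigvee C_\Delta$ or $\pi[C_\Delta]\models\bigvee N_\Delta$.

Fix an enumeration $q_1,\dots,q_n$ of $V$ and let $\Theta=\{t_{*q_1},t_{q_1q_2},\dots,t_{q_n*}\}$. This enumeration is the only tour of $\Theta$.

**Lemma 5.** *Let $\Delta$ be a set of assumptions of $\mathsf{ABF}^*(\pi)$ and let $q\in V$.*

*(a) $\Delta$ derives $q$ iff $\pi,{\sim}Z_\Delta\vdash q$.*

*(b) $\mathrm{cl}(\Delta)$ consists of $\Delta$, the $c_s$ with $s\in F_\Delta$, the $d_s$ with $\pi,{\sim}Z_\Delta\vdash s$, and $\mathsf{bad}$ if $\Delta$ is spoiled.*

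*(c) If $\Delta$ is not spoiled, it derives $a_q$ iff it is ready and $\pi[C_\Delta]\models\bigvee(N_\Delta\cup\{q\})$.*

*Proof.* The new rules have no negated atoms, and no atom of $V$ occurs in their heads. By Lemma 2, $\Delta$ derives exactly those atoms that lie in all models of $\pi\langle Z_\Delta\rangle$ and (R1)–(R5) that contain the unnegated assumptions of $\Delta$.

Choose, independently, models $M_0,M_1,M_2\subseteq V$ of $\pi\langle Z_\Delta\rangle$, $\pi[F_\Delta]$ and $\pi[C_\Delta]$. Such models exist because these programs are positive. Take $M_0\cup M_1'\cup M_2''$ together with the unnegated assumptions of $\Delta$, and close this set under (R1) and (R3)–(R5). The result contains $f_s$ exactly for $s\in F_\Delta$, and $c_s$ exactly for $s\in C_\Delta$. So it also satisfies (R2). Every model under consideration contains one of this form, so only these models matter.

In such a model:

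- the atoms of $V$ are those of $M_0$, and $d_s$ holds iff $d_s\in\Delta$ or $s\in M_0$;
- $\mathsf{ready}$ holds iff $\Delta$ is ready;
- $\mathsf{bad}$ holds iff $\mathsf{bad}\in\Delta$, or some tour omits an atom, or $\Delta$ is ready and one of $M_1\cap C_\Delta$ and $M_2\cap N_\Delta$ is nonempty;
- $a_q$ holds iff $\mathsf{bad}$ holds, or $\Delta$ is ready and $q\in M_2$.

No assumptions other than $c_s$, $d_s$ and $\mathsf{bad}$ occur in heads. The three claims follow by letting $M_0$, $M_1$ and $M_2$ vary. ∎

**Proposition 2.** *Let $\pi$ be a program.*

*(a) $\mathsf{ABF}^*(\pi)$ has a least complete extension $G$, which is thus its only grounded extension. An atom $q\in V$ is false in D-WFS iff ${\sim}q\in G$. It is true in D-WFS iff $G$ attacks ${\sim}q$. The true disjunctions are those entailed by $\pi[Z_G]$.*

*(b) The stable models of $\pi$ are exactly the sets $V\setminus Z_E$, where $E$ is a stable extension of $\mathsf{ABF}^*(\pi)$.*

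*Proof.* (a) Put
$$G=\{{\sim}q,c_q,f_q,n_q\mid q\in F^*\}\cup\{o_q,d_q\mid q\in T^*\}.$$
This set has no tour, so it is neither ready nor spoiled. By Lemma 5 and (2), it is closed, and
$$G^+=\{\mathsf{bad}\}\cup\{{\sim}q,c_q\mid q\in T^*\}\cup\{o_q,d_q\mid q\in F^*\}.$$
Thus $G\cap G^+=\emptyset$. By Lemma 1, it remains to show that $G$ is the least fixed point of $\mathrm{Def}$.

*Step 1: $\mathrm{Def}(G)\subseteq G$.* For each assumption outside $G$ we give an attacker that is closed and disjoint from $G^+$.

- $\mathsf{bad}$ is attacked by $d_{T^*}$.
- $t_{xy}$ is attacked by $d_{T^*}\cup\{\bar t_{xy}\}$, and $\bar t_{xy}$ by $d_{T^*}\cup\{t_{xy}\}$.
- For $q\notin T^*$, both $o_q$ and $d_q$ are attacked by $d_{T^*}\cup\{f_q,c_q\}$.

These sets have no tours and contain no negated atoms. They are closed by Lemma 5(b) and (2).

Now let $q\notin F^*$. By Lemma 1, $q$ has a witness $(C,N)$ over $F^*$. The set
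$$\Delta=d_{T^*}\cup f_{F^*}\cup o_{V\setminus F^*}\cup c_C\cup n_N\cup\Theta$$
is ready and not spoiled. By Lemma 5 it is closed and derives $a_q$, so it attacks ${\sim}q$, $c_q$, $f_q$ and $n_q$. Since $\pi[F^*]\not\models\bigvee C$, we have $C\cap T^*=\emptyset$. Hence $\Delta\cap G^+=\emptyset$.

*Step 2: if $\mathrm{Def}(X)\subseteq X$, then $G\subseteq\mathrm{Def}(X)$.* We first show:

$(\dagger)$ If $q\in\Phi(F_X)$, then every closed set that derives $a_q$ meets $X^+$.

Suppose that $\Delta$ is closed, derives $a_q$ and avoids $X^+$. Then $\mathsf{bad}\notin\Delta$, so $\Delta$ is not spoiled. By Lemma 5(c) it is ready. Since none of its tours omits an atom, $F_\Delta\cup O_\Delta=V$. The set $X$ attacks $o_s$ for all $s\in F_X$, so $F_X\subseteq F_\Delta$. As $\Delta$ is ready and not spoiled, Lemma 5(c) shows that $(C_\Delta,N_\Delta)$ is a witness for $q$ over $F_\Delta$. It is then also a witness over $F_X$. This proves $(\dagger)$.

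By $(\dagger)$, $f_q\in\mathrm{Def}(X)\subseteq X$ for all $q\in\Phi(F_X)$. So $\Phi(F_X)\subseteq F_X$. It follows that $F^*\subseteq F_X$ and $F^*=\Phi(F^*)\subseteq\Phi(F_X)$.

Let $q\in F^*$. A closed set that derives $a_q$ meets $X^+$ by $(\dagger)$. A closed set that derives $q$ contains $d_q$, which is attacked by $f_q\in X$. Hence ${\sim}q,c_q,f_q,n_q\in\mathrm{Def}(X)\subseteq X$.

Finally, let $q\in T^*$. Since ${\sim}F^*\subseteq X$, (2) shows that $X$ attacks $c_q$. Every closed set that derives $f_q$ contains $c_q$. Hence $o_q,d_q\in\mathrm{Def}(X)$, which completes Step 2.

Steps 1 and 2 with $X=G$ give $\mathrm{Def}(G)=G$. Step 2 also shows that every complete extension contains $G$.

(b) Let $M$ be a stable model, and put
$$E=\{{\sim}q,c_q,f_q,n_q\mid q\in V\setminus M\}\cup\{o_q,d_q\mid q\in M\}\cup\Theta\cup\{\bar t_{xy}\mid t_{xy}\notin\Theta\}.$$
The set $M$ is the only model of $\pi[V\setminus M]$ contained in $M$. So $E$ is ready and not spoiled, and it derives $a_q$ exactly for $q\in M$. Also, $M$ is a model of $\pi\langle V\setminus M\rangle$, so every atom of $V$ that $E$ derives lies in $M$. By Lemma 5, $E$ is closed and attacks exactly the assumptions outside it.

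Conversely, let $E$ be a stable extension. It is closed and omits $\mathsf{bad}$, so it is not spoiled. Let $M$ be the set of $q$ for which $E$ derives $a_q$. Then $f_q$ and $n_q$ belong to $E$ iff $q\notin M$. The same holds for $c_q$, since $f_q$ derives it and $a_q$ is one of its contraries. It then holds for ${\sim}q$, which has the same contraries as $c_q$. Thus
$$Z_E=F_E=C_E=N_E=V\setminus M.$$

Suppose that $E$ is ready. Since it is not spoiled, $\pi[V\setminus M]$ has a model contained in $M$. By Lemma 5(c), each such model contains all of $M$. So $M$ is stable.

If $E$ is not ready, then $M=\emptyset$ and $Z_E=V$. No rule of $\pi$ has an empty positive body, for otherwise [MP] and [Res] would make $E$ attack some ${\sim}q\in E$. So $\emptyset$ is a model of $\pi[V]$, and $M$ is again stable. ∎

## 5 Beyond Local Translations

One may try to keep flatness by designing a separate translation for each finite vocabulary, with no regard for symmetry. We now bound the cost of doing so rule by rule.

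**Definition 7.** Let $V$ be a set of $n$ atoms. A *rule-by-rule translation over $V$* has a fixed logic, a fixed finite set $\Lambda$ of assumptions, and fixed contraries. To a program $\pi$ over $V$ it assigns the premises
$$\Gamma_\pi=\Gamma_0\cup\bigcup_{r\in\pi}\tau(r),$$
where $\Gamma_0$ and the $\tau(r)$ are arbitrary sets of formulas.

The translation *has $W$ valuations* if there is a collection of $W$ valuations, each satisfying some set of formulas, with the following property. For all $\pi$, all $\Delta\subseteq\Lambda$ and all contraries $\phi$, we have $\Gamma_\pi,\Delta\vdash\phi$ iff every valuation that satisfies all of $\Gamma_\pi\cup\Delta$ satisfies $\phi$.

**Example 4.** Suppose that the translation uses $N$ atoms in total. If its logic is given by a matrix with $v$ truth values, it has $v^N$ valuations.

Suppose instead that the logic is $\mathfrak L$, the premises are rules, the assumptions are literals and the contraries are atoms. Then the translation has $4^N$ valuations, namely the pairs $(M,Z)$ of sets of atoms. Such a pair satisfies the atoms in $M$, the literals in ${\sim}Z$, and the rules $r$ for which $M$ is a model of $\{r\}\langle Z\rangle$. The required property follows from Lemma 2 and the monotonicity of $\mathfrak L$.

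The next proof is a fooling-set argument, as used in communication complexity.

**Proposition 3.** *Let $p\in V$ and $1\le t<n$. Consider a flat rule-by-rule translation over $V$ with $W$ valuations, and let $k=\sum_{\alpha\in\Lambda}|{-\alpha}|$. Suppose that there is an assumption $\alpha_p$ with the following property. For every program of disjunctive facts with at most $t+1$ atoms each, $\alpha_p$ is in the grounded extension iff $p$ is false under the GCWA. Then*
$$k\log_2(W+1)\ \ge\ \binom{n-1}{t}.$$

*Proof.* Let $\mathcal D$ be the family of $t$-element subsets of $V\setminus\{p\}$. For $D\in\mathcal D$, let $r_D$ be the fact $\to\bigvee(D\cup\{p\})$. For $I\subseteq\mathcal D$, let $\sigma_I$ consist of $r_D$ and $\to\bigvee D$ for all $D\in I$.

Removing $p$ from a model of $\sigma_I$ leaves a model, so $p$ is false in $\sigma_I$. If $D\notin I$, then $V\setminus D$ is a model of $\sigma_I\cup\{r_D\}$, and every model contained in it contains $p$. So $p$ is not false in $\sigma_I\cup\{r_D\}$.

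In the framework for $\sigma_I$, let $G_0=\emptyset$, $G_{i+1}=\mathrm{Def}(G_i)$ and $U_i=\Lambda\setminus G_i^+$. For $\alpha$ in the grounded extension, let $i(\alpha)$ be the least $i$ with $\alpha\in G_{i+1}$. By (1), $U_{i(\alpha)}$ does not attack $\alpha$. For each $\phi\in-\alpha$, choose a valuation that satisfies $\Gamma_{\sigma_I}\cup U_{i(\alpha)}$ but not $\phi$.

Record these choices in a table indexed by the $k$ pairs $(\alpha,\phi)$, leaving the other entries blank. We claim that
$$I=\{D\in\mathcal D\mid\text{every valuation in the table satisfies }\tau(r_D)\}.$$
The inclusion from left to right is clear. Suppose that some $D\notin I$ belongs to the right-hand side. Then all the recorded valuations satisfy the premises for $\sigma_I\cup\{r_D\}$. Define $G_i'$ and $U_i'$ for that program. We show by induction that $G_i\subseteq G_i'$.

Assume this for $i$, and let $\alpha\in G_{i+1}$. Then $G_{i(\alpha)}\subseteq G_i'$. Since the premises have only grown, $U_i'\subseteq U_{i(\alpha)}$. The valuations recorded for $\alpha$ therefore show that $U_i'$ does not attack $\alpha$ in the larger framework. So $\alpha\in G_{i+1}'$.

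Consequently $\alpha_p$ lies in the grounded extension for $\sigma_I\cup\{r_D\}$, a contradiction. This proves the claim. The table thus determines $I$, and so $(W+1)^k\ge2^{|\mathcal D|}$. ∎

Taking $t=\lfloor(n-1)/2\rfloor$ gives the following.

**Corollary 2.** *In either setting of Example 4, with $v$ fixed, a flat rule-by-rule translation over $n$ atoms whose grounded extension captures the GCWA satisfies $kN=\Omega(2^n/\sqrt n)$.*

By comparison, $\mathsf{ABF}^*$ with $V$ fixed is a non-flat rule-by-rule translation over $\mathfrak L$. It captures all of D-WFS with $k,N=O(n^2)$.

**Note 3.** The bound is exponential in the number of atoms. It is not exponential in the length of the programs $\sigma_I$, which may have exponentially many rules.

## 6 Epistemic Logic Programs

Another extension proposed in [11] is to Gelfond's epistemic programs [9], whose rule bodies may contain subjective literals. We need only the literal $\neg\mathsf Mp$, which holds in a set $\mathcal W$ of interpretations iff no member of $\mathcal W$ contains $p$.

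The reduct of a program by $\mathcal W$ removes the rules with a false subjective literal and erases the subjective literals from the other rules. A *world view* is a nonempty $\mathcal W$ that equals the set of stable models of this reduct. Definition 4 and the proof of Lemma 4 apply to epistemic programs without change.

**Proposition 4.** *There is no local translation of epistemic programs, flat or not and over any logic, for which the number of stable extensions always equals the number of world views.*

*Proof.* Let $\rho=\{\neg\mathsf Mp,{\sim}x\to x\}$, where $x$ is a new atom, and consider $\pi_K\cup\rho$. If no member of $\mathcal W$ contains $p$, the reduct contains ${\sim}x\to x$ and has no stable model. Otherwise the reduct is $\pi_K$, whose stable models are its minimal models. By Lemma 3, there is exactly one world view when $K$ is even, and none when $K$ is odd. A translation as in the statement would contradict Lemma 4(b). ∎

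## 7 Related Work and Conclusion

The closest positive result is that of Wang [15], who defines the well-founded semantics WFDS argumentatively. His framework has an assumption for every disjunction of negated atoms, and a set of assumptions may be attacked without any of its members being attacked. Wang and Zhou [16] show that WFDS equals a proper strengthening of D-WFS. They also report that the earlier framework of You, Yuan and Goebel [17] gives no intuitive well-founded semantics. Bochman [1], like Wang, allows attacks on sets.

Corollary 1 shows that any grounded characterization extending the GCWA has to depart from local flat ABA. Proposition 2 shows that derivable assumptions are a sufficient departure. It obtains D-WFS itself, with the standard ABA semantics and polynomial size.

A different obstacle follows from known complexity results. Inference under the GCWA is $\Pi_2^p$-complete (see [8]), while the grounded extension of a flat framework over a coNP logic is computable in $\Delta_2^p$. This excludes polynomial-time translations into such frameworks, local or not, provided that the polynomial hierarchy does not collapse. It says nothing about stronger logics or larger sets of premises. Proposition 1 needs locality, but it is unconditional and covers even undecidable core logics.

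Haigora and Luosto [10] prove that formulas with finitely many embedding-closed quantifiers eventually stabilize along chains of quasi-homogeneous structures. They build on a zero-one law of Dawar and Grädel [7]. In Lemma 4, the monotone core logic plays the role of those quantifiers. Lemma 3 supplies the contrast: minimal-model reasoning detects parity along an increasing chain of symmetric programs that contain no negation at all.

Rapberger, Ulbricht and Toni [14] relate non-flat ABA to programs with negation as failure in rule heads, under stable and set-stable semantics. Here non-flatness is needed for another reason, and already for positive programs.

In summary, the flat local method of [11] extends the stable-model theorem for normal programs to disjunctive ones. No choice of core logic lets it extend the grounded-extension theorem to a semantics that agrees with the GCWA, whereas a non-flat expansion over the same logic does so for D-WFS. In that expansion, several stable extensions may represent one stable model. We leave open whether a local translation can capture D-WFS while keeping the stable correspondence one-to-one.

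## Appendix: A Note on the Relation Between Residual Programs and Witnesses

We recall the definition of D-WFS by residual programs [3, 4] and prove Lemma 1.

A *conditional fact* is a pair $(A,C)$ of subsets of $V$ with $A\neq\emptyset$, read as ${\sim}C\to\bigvee A$. Such pairs are ordered by componentwise inclusion. Let $Q_0$ be the least set closed under the following step. If $b_1,\dots,b_m,{\sim}C_0\to\bigvee A_0$ is in $\pi$, and $(A_j,C_j)\in Q_0$ with $b_j\in A_j$ for $1\le j\le m$, then
$$\Big(A_0\cup\bigcup_{j=1}^m(A_j\setminus\{b_j\}),\ \bigcup_{j=0}^mC_j\Big)\in Q_0.$$

Put $F_0=\emptyset$, and let $F_{i+1}$ be the set of atoms of $V$ that occur in no head $A$ of $Q_i$. Let $Q_{i+1}$ consist of all $(A,C\setminus F_{i+1})$ such that $(A,C)$ is minimal in $Q_i$ and no $(A',\emptyset)\in Q_i$ has $A'\subseteq C$.

The sets $F_i$ increase, and the sequence $Q_i$ becomes constant. Its limit is the *residual program*. An atom is *false* in D-WFS if it occurs in no head of the residual program, so $F^*=\bigcup_iF_i$. A disjunction $\bigvee D$ is *true* if the residual program contains some $(A,\emptyset)$ with $A\subseteq D$.

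We use the soundness and completeness of hyperresolution (see [16, Theorem 2.1]): a positive program entails $\bigvee D$ iff the step above generates a subset of $D$ from it. Applied to $\pi[Z]$, this gives
$$\pi[Z]\models\textstyle\bigvee D\quad\text{iff}\quad\text{some }(A,C)\in Q_0\text{ has }A\subseteq D\text{ and }C\subseteq Z. \tag{3}$$

*Proof of Lemma 1.* Let $R_i=\{(A,C\setminus F_i)\mid(A,C)\in Q_0\}$. Call a pair $(A,C)$ *$i$-open* if $\pi[F_i]\not\models\bigvee C$. Any pair below an $i$-open pair is $i$-open. We prove by induction:

$(\mathrm I_i)$ $Q_i\subseteq R_i$, and every $i$-open element of $R_i$ lies above an element of $Q_i$.

Pairs $(A,\emptyset)$ are always $i$-open. So $(\mathrm I_i)$ and (3) imply
$$\pi[F_i]\models\textstyle\bigvee D\quad\text{iff}\quad\text{some }(A,\emptyset)\in Q_i\text{ has }A\subseteq D\quad\text{iff}\quad\pi[F_i]\models\bigvee(D\setminus F_{i+1}). \tag{4}$$
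The second equivalence holds because the heads of $Q_i$ avoid $F_{i+1}$. In particular, the pairs used to form $Q_{i+1}$ are exactly the $i$-open minimal elements of $Q_i$.

The statement $(\mathrm I_0)$ is trivial. Assume $(\mathrm I_i)$. Clearly $Q_{i+1}\subseteq R_{i+1}$. Let $(A,C)\in R_i$ be such that $(A,C\setminus F_{i+1})$ is $(i+1)$-open. Since $\pi[F_i]\subseteq\pi[F_{i+1}]$, (4) shows that $(A,C)$ is $i$-open. It therefore lies above a minimal element $(A',C')$ of $Q_i$, which is also $i$-open. Then $(A',C'\setminus F_{i+1})$ belongs to $Q_{i+1}$ and lies below $(A,C\setminus F_{i+1})$. This proves $(\mathrm I_{i+1})$.

By $(\mathrm I_i)$, the sets $Q_i$ and $R_i$ have the same $i$-open minimal elements. So $q\notin F_{i+2}$ iff $q\in A$ for some $i$-open minimal element $(A,C)$ of $R_i$. We show that this holds iff $q$ has a witness over $F_i$.

Given such an $(A,C)$, the pair $(C\cup F_i,\ A\setminus\{q\})$ is a witness. Indeed, $\pi[F_i]\not\models\bigvee(C\cup F_i)$ by (4). By (3) and minimality, $\pi[C\cup F_i]$ entails $\bigvee A$ but not $\bigvee(A\setminus\{q\})$.

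Conversely, let $(C,N)$ be a witness for $q$ over $F_i$. By (3), some minimal element $(A,C')$ of $R_i$ lies below $(N\cup\{q\},C)$. It is $i$-open, since $\pi[F_i]\not\models\bigvee C$. As $C'\cup F_i\subseteq C$, we have $\pi[C]\models\bigvee A$. Hence $A\not\subseteq N$, and so $q\in A$.

Thus $F_{i+2}=\Phi(F_i)$, and $F^*=\bigcup_i\Phi^i(\emptyset)$ is the least fixed point of $\Phi$. The description of the true disjunctions is (4) for large $i$.

Finally, suppose that a minimal model $M$ of $\pi[F^*]$ contains some $q\in F^*$. By minimality, $\pi[F^*]\models\bigvee((V\setminus M)\cup\{q\})$. By (4) for large $i$, $\pi[F^*]\models\bigvee(V\setminus M)$. This is impossible, since $M$ is a model. ∎
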